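\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{algorithm,algorithmic}
\usepackage{mdframed}
\usepackage{mathptmx,microtype}
\usepackage[colorlinks=true,allcolors=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\SW}{\mathrm{SW}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\osm}{\textup{\textsc{OSM}}}
\newcommand{\Query}{\mathsf{Query}}
\newcommand{\Run}{\mathsf{Run}}

\title{All Serial Dictatorships can be Evaluated with Cubically Many Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a \emph{serial dictatorship}, $n$ agents take turns choosing among $n$ items, and each takes the best remaining item according to her fixed ranking. Suppose that the preferences are hidden, and that a query reveals both the item an agent takes after a given sequence of other agents and her value for it. Caragiannis, Mehlhorn, and Rathi~\cite{CMR} proved that $n^5$ queries suffice to find an order of the agents with maximum total value. Is there a direct reason for a polynomial bound?

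We give one, and lower the bound to $n^2(n+1)/2$. Simulate every order, and query an agent only when her earlier answers do not already show what she will take. Every query then reveals a new value or a new comparison between two items. The proof uses no facts about matchings and needs no separate treatment of equal values. A short additional argument achieves the same query bound in polynomial time.
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns the choice of order in \emph{serial dictatorship}, the house allocation rule under which agents choose one at a time from the items that remain~\cite{AS98}. The order is called an \emph{action sequence}, and the total value that the agents obtain is its \emph{social welfare}. The order matters already for two agents. Suppose that agent $1$ values items $a$ and $b$ at $5$ and $4$, and agent $2$ values them at $4$ and $0$. The welfare is $5$ if agent $1$ goes first, and $8$ otherwise.

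Caragiannis and Rathi~\cite{CR} proposed searching for a good action sequence when the preferences can be accessed only by queries. We use the version of their model studied by Caragiannis, Mehlhorn, and Rathi~\cite{CMR}, in which a query returns an agent's pick together with its value. The main theorem of~\cite{CMR} (Theorem~4.2 of the arXiv version) states that $n^5$ queries suffice to find a sequence of maximum welfare. When no agent values two items equally, they give a shorter argument with a bound of $n^4$.

Their proof is the only earlier one that we know of. It maintains a proxy instance that overestimates the values, repeatedly computes a maximum-weight Pareto-optimal matching in it, and converts that matching into a sequence to be tested. A case analysis repairs the proxy after each failed test, and a potential function with three components bounds the number of repairs. One may ask how much of this the theorem needs.

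\begin{mdframed}
Does the polynomial query bound depend on the structure of maximum-weight matchings at all?
\end{mdframed}

\paragraph{Our Results and Techniques:}
It does not. We show that $n^2(n+1)/2$ adaptive queries determine the welfare of \emph{all} $n!$ action sequences, and hence identify a best one; see Theorem~\ref{thm:main}. The algorithm is deterministic, and the model is exactly that of~\cite{CMR}, including equal values and unknown agent-specific tie-breaking. Since $n^2(n+1)/2\le n^5$ for every $n\ge1$, this implies their theorem. The whole proof consists of one invariant (Lemma~\ref{lem:invariant}) and one count (Lemma~\ref{lem:count}), and it invokes no outside result.

The model charges only for queries, so the exhaustive search is free. Still, the algorithm of~\cite{CMR} can be implemented in polynomial time, and we show that this feature need not be lost; see Theorem~\ref{thm:time}. That supplement borrows their idea of an overestimating proxy instance. It plays no part in the proof of Theorem~\ref{thm:main}.

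\paragraph{Further Related Work:}
Both ingredients of our proof are familiar in learning theory. Asking for an answer only when earlier answers do not force it is the principle of selective sampling~\cite{CAL} and of ``knows what it knows'' learning~\cite{LLW}. Charging each query to a new pairwise comparison is how Emamjomeh-Zadeh, Gonczarowski, and Kempe~\cite{EGK} obtain their introductory $O(n^3)$ bound for finding a stable matching by trial and error, a problem studied earlier by Bei, Chen, and Zhang~\cite{BCZ}. Blum, Mansour, and Morgenstern~\cite{BMM} collect pairwise comparisons from observed picks in order to predict, with few mistakes, the outcomes of a serial dictatorship whose order is fixed but unknown. Our contribution is to observe that these ideas suffice to simulate the entire oracle of~\cite{CMR}, so that the query bound does not depend on how one searches for the optimum.

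\section{Preliminaries}\label{sec:prelim}

We follow the model and terminology of~\cite{CMR}. Agents and items are both indexed by $[n]=\{1,\dots,n\}$. An instance $G=(w,r)$ of \osm\ (\emph{Optimal Sequence for Matchings}) gives each agent $i$ a value $w(i,j)\ge0$ for each item $j$, and a strict ranking, that is, a bijection $r_i:[n]\to[n]$. Smaller ranks are better, and the ranking respects the values: $r_i(t)\le r_i(j)$ implies $w(i,t)\ge w(i,j)$. Items of equal value may be ranked in any order.

An \emph{action sequence} is a permutation $\pi=(\pi(1),\dots,\pi(n))$ of the agents, and $\pi|_k$ denotes its first $k$ entries. The agents act in this order, each taking her best-ranked remaining item. This induces a perfect matching $M$ of agents to items. Its weight $w(M)=\sum_i w(i,M(i))$ is the \emph{social welfare} $\SW(\pi;G)$. A sequence that maximizes $\SW(\pi;G)$ is \emph{welfare-optimal}.

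An algorithm is given $n$, but neither $w$ nor $r$. For an agent $i$ and a sequence $S$ of distinct agents other than $i$, it may call $\Query(i,S)$. The answer is the pair $(w(i,t),t)$, where $t$ is the item that $i$ takes when exactly the agents of $S$ have acted before her, in that order. The cost of the algorithm is its number of queries. As in~\cite{CMR}, computation between queries is unrestricted.

\section{Intuition}\label{sec:intuition}

If we follow an action sequence from its beginning, then at each turn we know the set $A$ of available items. An answer $t$ therefore tells us more than one value: it shows that the agent ranks $t$ above everything else in $A$. These comparisons remain true in every other sequence. For example, an agent who has taken $a$ from $\{a,b\}$ and from $\{a,c\}$ will take $a$ from $\{a,b,c\}$, at a value we already know, so there is no need to ask her.

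Each agent has only $n$ values and $\binom n2$ comparisons to reveal. Hence, however many sequences we follow, she needs to be asked at most $n+\binom n2$ times.

\section{Finding an Optimal Action Sequence}\label{sec:main}

The following is our main result. Its proof comes after two short lemmas.

\begin{restatable}{theorem}{mainThm}\label{thm:main}
There is a deterministic algorithm that, given query access to any $n$-agent \osm\ instance, makes at most $n^2(n+1)/2$ queries, determines the social welfare of every action sequence, and outputs a welfare-optimal one.
\end{restatable}

\paragraph{Overview of our algorithm:}
We keep a \emph{table} that holds a set $D(i,t)$ and a number $\val(i,t)$ for each agent $i$ and item $t$. The set collects all items that were available in some query to which $i$ answered $t$, and the number is the value she reported. Initially all sets are empty and all numbers are undefined. The procedure $\Run(\pi)$ (Algorithm~\ref{alg:run}) follows $\pi$ turn by turn, consulting the table before making a query. \emph{The table is kept from one call to the next.}

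\begin{algorithm}[ht]
\caption{$\Run(\pi)$: evaluating an action sequence with the shared table}\label{alg:run}
{\bf Input:} An action sequence $\pi$ and query access to an \osm\ instance $G$

{\bf Output:} $\SW(\pi;G)$
\begin{algorithmic}[1]
\STATE $A\leftarrow[n]$; $s\leftarrow0$;
\FOR{$k\leftarrow1$ to $n$}
  \STATE $i\leftarrow\pi(k)$;
  \IF{some $t\in A$ satisfies $A\subseteq D(i,t)$}\label{line:test}
    \STATE let $t$ be such an item;
  \ELSE
    \STATE $(v,t)\leftarrow\Query(i,\pi|_{k-1})$;
    \STATE $\val(i,t)\leftarrow v$; $D(i,t)\leftarrow D(i,t)\cup A$;\label{line:update}
  \ENDIF
  \STATE $s\leftarrow s+\val(i,t)$; $A\leftarrow A\setminus\{t\}$;\label{line:advance}
\ENDFOR
\RETURN $s$;
\end{algorithmic}
\end{algorithm}

Call the table \emph{valid for} $G=(w,r)$ if, for all $i,t,j\in[n]$,
\begin{equation}\label{eq:valid}
j\in D(i,t)\quad\Longrightarrow\quad r_i(t)\le r_i(j)\ \text{ and }\ \val(i,t)=w(i,t).
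\end{equation}
The empty table is valid for every instance.

\begin{lemma}\label{lem:invariant}
If the table is valid for $G$, then $\Run(\pi)$ with query access to $G$ returns $\SW(\pi;G)$ and keeps the table valid for $G$.
\end{lemma}

\begin{proof}
We show by induction that after $k$ iterations the table is valid, $A$ is the set of items left by the agents of $\pi|_k$, and $s$ is their total value. This holds for $k=0$. Consider the next agent $i$.

If the test in line~\ref{line:test} succeeds, then by~\eqref{eq:valid}, $t$ is her best-ranked item in $A$ and $\val(i,t)=w(i,t)$. Otherwise, the query returns her best-ranked item $t$ in $A$ and its value, so line~\ref{line:update} preserves~\eqref{eq:valid}. In both cases, line~\ref{line:advance} removes her true pick and adds its true value.
\end{proof}

\begin{lemma}\label{lem:count}
Starting from the empty table, any series of calls to $\Run$ on the same instance makes at most $n^2(n+1)/2$ queries in total.
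\end{lemma}

\begin{proof}
A query is made only after the test in line~\ref{line:test} has failed. The returned item $t$ lies in $A$, so $A\not\subseteq D(i,t)$, and line~\ref{line:update} strictly enlarges $D(i,t)$. No set ever shrinks. By Lemma~\ref{lem:invariant}, $D(i,t)$ contains only items $j$ with $r_i(j)\ge r_i(t)$. Hence the number of queries is at most
\[
\sum_{i,t}|D(i,t)|\ \le\ \sum_{i,t}\bigl(n+1-r_i(t)\bigr)\ =\ n\cdot\frac{n(n+1)}2.\qedhere
\]
\end{proof}

\mainThm*

\begin{proof}
Starting from the empty table, call $\Run(\pi)$ for every action sequence $\pi$, and output a sequence with the largest result. The results are the true welfares by Lemma~\ref{lem:invariant}, and Lemma~\ref{lem:count} bounds the number of queries.
\end{proof}

\paragraph{Computing the sequence in polynomial time:}
The proof of the main result is complete. In the rest of this section we replace the exhaustive search by a polynomial-time one, counting an addition, subtraction, or comparison of values as one step. Lemma~\ref{lem:count} applies however the sequences are chosen, so no new analysis of the queries is needed.

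We first treat instances that are fully known. The next lemma is due to Caragiannis and Rathi~\cite{CR}; see also~\cite{AS98,CMR}. We include the standard trading-cycle proof. It uses the classical fact that a maximum-weight perfect matching in an explicitly given complete bipartite graph can be found in polynomial time~\cite{Mun}.

\begin{lemma}\label{lem:known}
Given an \osm\ instance $(w,r)$ explicitly, one can compute in polynomial time an action sequence that induces a maximum-weight perfect matching.
\end{lemma}

\begin{proof}
Compute a maximum-weight perfect matching $M$. Draw an arc from agent $i$ to agent $h$ whenever $r_i(M(h))<r_i(M(i))$. While there is a directed cycle, give each agent on it the item of her successor and redraw the arcs. This does not lower $w(M)$, and it strictly lowers the positive integer $\sum_i r_i(M(i))\le n^2$. So the digraph is acyclic after at most $n^2$ exchanges.

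Now order the agents so that $h$ precedes $i$ whenever there is an arc from $i$ to $h$. By induction along this order, each agent $i$ takes $M(i)$: that item is still available, and every item she ranks higher has gone to an earlier agent.
\end{proof}

\begin{theorem}\label{thm:time}
There is a deterministic polynomial-time algorithm that, given query access to any $n$-agent \osm\ instance $G$, makes at most $n^2(n+1)/2$ queries and outputs an action sequence inducing a maximum-weight perfect matching of $G$. In particular, this sequence is welfare-optimal.
\end{theorem}

\begin{proof}
Start from the empty table and, for each agent $i$, call $\Run$ on some sequence that begins with $i$. Afterwards $D(i,t)=[n]$ for her top item $t$. From this point on, the table defines proxy values
\[
w'(i,j)=\min\{\val(i,t): t\in[n],\ j\in D(i,t)\}.
\]
By~\eqref{eq:valid}, $w'(i,j)\ge w(i,j)$ for all $i,j$. A nonempty set $D(i,t)$ contains $t$ (see line~\ref{line:update}), and in that case $w'(i,t)=\val(i,t)=w(i,t)$.

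For each agent $i$, draw an arc from item $t$ to every $j\in D(i,t)\setminus\{t\}$. This digraph is acyclic by~\eqref{eq:valid}, and each arc satisfies $w'(i,t)=\val(i,t)\ge w'(i,j)$. Let $r'_i$ rank the items by non-increasing proxy value, breaking ties by a topological order of the digraph. Then $r'_i(t)<r'_i(j)$ for each arc. Thus $G'=(w',r')$ is an \osm\ instance, and the table is valid for $G'$ as well as for $G$.

The algorithm repeats the following round: build $G'$ from the current table, obtain $\pi$ by applying Lemma~\ref{lem:known} to $G'$, and call $\Run(\pi)$ with query access to $G$. It outputs $\pi$ as soon as this call makes no query. By Lemma~\ref{lem:count}, there are at most $n^2(n+1)/2$ queries, and hence at most $n^2(n+1)/2+1$ rounds. Each round takes polynomial time.

The last call makes no query, so it would proceed identically with query access to $G'$. Applying Lemma~\ref{lem:invariant} to both instances gives
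\[
\SW(\pi;G)=\SW(\pi;G')=\max_M w'(M)\ \ge\ \max_M w(M),
\]
where $M$ ranges over all perfect matchings.
\end{proof}

\section{Conclusion and Open Problems}\label{sec:conc}

Welfare-optimal serial dictatorships have polynomial query complexity because each agent chooses from a known set according to a fixed ranking, and so has only quadratically many facts to reveal. Recording these facts lets us evaluate every action sequence with at most $n^2(n+1)/2$ queries.

We leave two questions. First, can an optimal sequence be found with $o(n^3)$ queries? Our count credits each query with just one new fact, although a query may reveal many. Second, our proof, like that of~\cite{CMR}, uses the identity of the picked item. It would be interesting to find an equally direct argument when a query reports only the value, as in the abstract model of~\cite{CR}.

\begin{thebibliography}{9}

\bibitem{AS98}
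A.~Abdulkadiro\u{g}lu and T.~S\"onmez.
Random serial dictatorship and the core from random endowments in house allocation problems.
\emph{Econometrica}, 66(3):689--701, 1998.

\bibitem{BCZ}
X.~Bei, N.~Chen, and S.~Zhang.
On the complexity of trial and error.
In \emph{Proceedings of STOC}, 2013. arXiv:1205.1183.

\bibitem{BMM}
A.~Blum, Y.~Mansour, and J.~Morgenstern.
Learning what's going on: Reconstructing preferences and priorities from opaque transactions.
In \emph{Proceedings of EC}, 2015. arXiv:1408.6575.

\bibitem{CMR}
I.~Caragiannis, K.~Mehlhorn, and N.~Rathi.
Welfare-optimal serial dictatorships have polynomial query complexity.
In \emph{Proceedings of AAAI}, 39(13), 2025. arXiv:2407.04474.

\bibitem{CR}
I.~Caragiannis and N.~Rathi.
Optimizing over serial dictatorships.
In \emph{Proceedings of SAGT}, 2023. arXiv:2202.08097.

\bibitem{CAL}
D.~Cohn, L.~Atlas, and R.~Ladner.
Improving generalization with active learning.
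\emph{Machine Learning}, 15(2):201--221, 1994.

\bibitem{EGK}
E.~Emamjomeh-Zadeh, Y.~A. Gonczarowski, and D.~Kempe.
The complexity of interactively learning a stable matching by trial and error.
In \emph{Proceedings of EC}, 2020. arXiv:2002.07363.

\bibitem{LLW}
L.~Li, M.~L. Littman, and T.~J. Walsh.
Knows what it knows: A framework for self-aware learning.
In \emph{Proceedings of ICML}, pages 568--575, 2008.

\bibitem{Mun}
J.~Munkres.
Algorithms for the assignment and transportation problems.
\emph{Journal of the Society for Industrial and Applied Mathematics}, 5(1):32--38, 1957.

\end{thebibliography}

\end{document}
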